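# Trading Redundancy for Outliers in Robust Distributed Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study distributed $k$-median and $k$-means clustering of $n$ points on $m$ machines, up to $t\le m/3$ of which are stragglers or Byzantines. The assignment of points to machines does not depend on the data, and the fusion center holds no data. Known schemes for adversarial faults place every point on more than $t$ machines. We determine how much of this redundancy can be removed when the assignment is random and $z$ points may be left unserved. The adversary chooses the faults after seeing the data and the assignment. For $k\ge3$, $z\le k$ and sufficiently large $n$, the least redundancy that achieves $1+\varepsilon$ times the outlier-free optimum is**

$$\Theta\Big(1+\frac{t}{z+1}+\min\Big\{t,\ \frac{\log(K/\varepsilon)}{\log(m/t)}\Big\}\Big),\qquad K=\max\Big\{1,\frac{k}{z+1}\Big\}.$$

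**The upper bound uses exhaustive search. For every $z$, we also obtain a constant factor in polynomial time with order-optimal redundancy. If $t$ and $k$ are at most a small constant fraction of $m$, this algorithm works with a single copy of each point. It then leaves $O(t+k^2/m)$ points unserved, although the faulty machines hold about $tn/m$ points.**

## I. Introduction

A standard way to cluster a large dataset is to divide it among $m$ machines. Each machine sends a short summary of its share to a fusion center (FC), and the FC clusters the summaries [4]. When all machines work correctly, nearly optimal protocols for distributed Euclidean clustering are known [5]. The task is harder when some machines fail to answer (*stragglers*) or answer arbitrarily (*Byzantines*).

**Clustering with Redundancy:** Bulusu, Gandikota, Mazumdar, Rawat and Varshney [1], extending [2], [3], protect against $t$ faulty machines by giving each point to several machines. They obtain factors close to $3$ for $k$-median and $10$ for $k$-means. Their resilience properties require every point to survive the loss of any $t$ machines, so every point has at least $t+1$ copies. If a constant fraction of the machines may fail, a typical machine must therefore process a constant fraction of the dataset. Their Byzantine algorithms also require the FC to keep the local datasets or coresets of them.

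**Clustering with Outliers:** It is common to allow a clustering to ignore a few points [12]. At first this seems to offer little help. Without redundancy the faulty machines hold about $tn/m$ points, and with a bounded number of copies the adversary can still erase a number of points proportional to $n$. However, an erased point need not be an unserved point. If enough of its cluster survives, the centers chosen for the survivors serve it too. We show that under a suitable random assignment, the number of points that the adversary can really harm is independent of $n$.

### A. Our Results

The *redundancy* of a scheme is $r=m\ell/n$, where $\ell$ is the largest number of points on a machine. We ask for $k$ centers whose cost, after $z$ points are removed, is at most $c\cdot\mathrm{OPT}$. Here $\mathrm{OPT}$ is the optimal cost of the whole dataset, with no points removed. For each dataset, the guarantee must hold with probability $9/10$ over the assignment, simultaneously for all sets of $t$ faults. The assignment is independent of the data, and the FC holds no data.

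For $1\le t\le m/3$ and $0<\varepsilon\le1$, define

$$\Phi(\varepsilon)=1+\frac{t}{z+1}+\min\Big\{t,\ \frac{\ln(K/\varepsilon)}{\ln(m/t)}\Big\},\qquad K=\max\Big\{1,\frac k{z+1}\Big\}. \tag{1}$$

All results cover both $k$-median and $k$-means. The first three assume that $n$ exceeds a fixed polynomial in $m,k,z$ and $1/\varepsilon$.

- **Lower bounds.** For $k\ge2$, any finite approximation factor requires redundancy $\Omega(\Phi(1))$ (Theorem III.2). For $k\ge3$ and $z\le k$, the factor $1+\varepsilon$ requires $\Omega(\Phi(\varepsilon))$ (Theorem III.3). Both bounds hold for stragglers, for points on a line, and for messages of unlimited length.
- **A matching scheme.** Redundancy $O(\Phi(\varepsilon))$ suffices for the factor $1+\varepsilon$ against Byzantines (Theorem VI.4(a)). The machines send coresets, and the FC uses exhaustive search.
- **An efficient scheme.** Redundancy $O(\Phi(1))$ suffices for a constant factor against Byzantines in polynomial time (Theorem VI.4(b)).
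- **No redundancy.** Suppose that $t$ and $k$ are at most a small constant fraction of $m$. Send each point to one random machine, and let each machine report $k$ weighted centers. The FC can then find a constant-factor solution with $O(t+k^2/m)$ outliers in polynomial time (Corollary VI.2). For $k\le\sqrt{tm}$ this is $O(1)$ points per Byzantine, which is optimal.

For example, take $t=m/3$ and $z=t+k$, and fix $\varepsilon$. The load per machine is then $O(n/m)$, whereas every assignment with the resilience properties of [1] has load more than $n/3$. Our guarantee is weaker than that of [1] in two ways: it allows outliers, and it fixes the dataset before the assignment is drawn. Neither relaxation alone brings the redundancy below order $t$ (Remark 1).

| Result | Redundancy | Outliers | Factor | Comment |
|---|---|---|---|---|
| [1], random matrix | $O(t\log m)$ | $0$ | about $3$ or $10$ | FC keeps data or coresets against Byzantines |
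| Repetition and voting [6], [7] | $O(t)$ | $0$ | $1+\varepsilon$ | applied to coresets |
| Thm VI.4(a) | $O(\Phi(\varepsilon))$ | $z$ | $1+\varepsilon$ | optimal for $k\ge3$, $z\le k$ |
| Thm VI.4(b) | $O(\Phi(1))$ | $z$ | $O(1)$ | polynomial time, optimal for $k\ge2$ |
| Cor VI.2 | one copy | $O(t+k^2/m)$ | $O(1)$ | polynomial time, small $t/m$ and $k/m$ |

TABLE I: Schemes for $t\le m/3$ adversarial faults.

### B. Comparison with Previous Works

The closest works are [1]–[3], from which we take the model and the two kinds of summaries. They obtain logarithmic redundancy when the stragglers are random, and they do not allow outliers. We know of no earlier bound that relates the redundancy to the number of outliers under adversarial faults.

Assigning blocks to overlapping committees and taking majority votes goes back to Bracha [8]. Redundancy with voting is used for gradient computation in [7], [9], [10]. In particular, [10] uses expanders to bound the fraction of corrupted blocks. Such a bound by itself gives a number of outliers proportional to $n$. Our Lemma VI.3 is a standard statement of this type. The counting behind Theorem III.2 is that of the degree bounds for dispersers [11]. The new point is that $k$, and not $n$, determines the degree that clustering needs.

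Distributed clustering with outliers is studied in [13] for reliable machines, and uniform sampling is used for clustering with outliers in [14]. Prabhu, Schwiegelshohn and Shyam [15] protect a coreset against the corruption of a few entries. Their coreset is sampled using the sensitivities of the whole dataset, which are not available when our assignment is made.

Learning from untrusted batches [16], [17] and median-of-means clustering [18] also exploit the fact that honest batches resemble each other. Those works give additive error bounds for i.i.d. samples. We need a multiplicative bound for an arbitrary dataset, including its smallest clusters.

Our efficient algorithm borrows from robust statistics the idea of certifying robustness by a spectral bound [19]. To prove the bound, we use a dyadic decomposition in the style of Kahn and Szemerédi [21] and the little Grothendieck inequality [22]. The latter plays a similar role in the regularization of sparse random graphs [20].

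### C. Outline and Notation

Section II defines the model, and Section III gives the lower bounds. Section IV states the property that we require of a partition of the data. Section V gives two clustering algorithms that rely on it. Section VI constructs the assignments, and Section VII concludes. Longer proofs are in the Appendix.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $\beta=t/m$. The indicator vector of a set $T$ is $\mathbf 1_T$, and $d(\cdot,\cdot)$ is the Euclidean distance. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We have not tried to optimize them.

## II. System Model

A dataset $P$ is a list of $n$ points of $\mathbb R^d$, with repetitions allowed. Let $q=1$ for $k$-median and $q=2$ for $k$-means. We write

$$\mathrm{cost}(P,C)=\sum_{x\in P}d(x,C)^q,\qquad \mathrm{cost}(Y,g,C)=\sum_{y\in Y}g(y)\,d(y,C)^q$$

for the costs of a dataset and of a set $Y$ with nonnegative weights $g$. Let $C^*$ be an optimal set of at most $k$ centers for $P$, and let $\mathrm{OPT}=\mathrm{cost}(P,C^*)$.

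We use two variants of the cost. First, $\mathrm{cost}_z$ is the cost after the $z$ most expensive points are removed. For a weighted set, $z$ units of weight are removed. Second, for $L\in(0,\infty]$, $\mathrm{cost}^L$ is the cost in the truncated metric $d_L=\min\{d,L\}$. For all $L$,

$$d_L(x,C)^q\le 2\,d(x,y)^q+2\,d_L(y,C)^q. \tag{2}$$

A *scheme* draws a random seed independently of $P$. The seed determines an assignment matrix $A\in\{0,1\}^{m\times n}$ with no zero column. Machine $i$ receives point $j$ if $A_{ij}=1$, and it sends one message that depends on its points and the seed. The FC computes a set $\hat C$ of at most $k$ centers from the seed and the messages that arrive. The load $\ell$ is the largest row sum of $A$ over all seeds, and the redundancy is $r=m\ell/n\ge1$.

A straggler sends nothing. A Byzantine sends an arbitrary message or nothing, and the FC does not know its identity. We assume $1\le t\le m/3$ throughout.

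**Definition II.1 (Resilience).** A scheme is *$(t,z,c)$-resilient* if, for every dataset $P$, the following holds with probability at least $9/10$ over the seed. For every set of at most $t$ faulty machines and every behavior of these machines,
$$\mathrm{cost}_z(P,\hat C)\le c\cdot\mathrm{OPT}.$$

**Problem Statement:** Find the least redundancy of a $(t,z,c)$-resilient scheme, against stragglers and against Byzantines.

### A. Preliminaries

**Definition II.2 (Summaries).** Let $P'$ be a dataset.

- A weighted set $(Y,g)$ is a *$\delta$-coreset* of $P'$ if $|\mathrm{cost}(Y,g,C)-\mathrm{cost}(P',C)|\le\delta\,\mathrm{cost}(P',C)$ for every set $C$ of at most $k$ centers.
- It is an *$\alpha$-center summary* of $P'$ if $Y$ is an $\alpha$-approximate set of at most $k$ centers for $P'$, and $g(y)$ counts the points $x$ whose nearest center $\pi(x)$ is $y$.

Coresets of size $\tilde O(k\delta^{-4})$ exist in every dimension [23]. Honest machines compute summaries by a fixed deterministic rule, so equal inputs give equal summaries. If $P$ is partitioned and each part has an $\alpha$-center summary, then comparing each part with $C^*$ gives

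$$\sum_{x\in P}d(x,\pi(x))^q\le\alpha\,\mathrm{OPT}. \tag{3}$$

Local search gives a deterministic polynomial-time constant-factor approximation for weighted $k$-median and $k$-means in any finite metric [24]. Restricting the centers to input points loses a factor of at most $2^q$. We fix an absolute constant $\alpha$ that covers both losses, so $\alpha$-center summaries can be computed in polynomial time.

The next lemma is essentially due to [12]; see also [13]. Appendix C includes the short proof.

**Lemma II.1.** *Given a weighted set $(F,\mu)$ and $z_1>0$, one can find in polynomial time a set $\hat C$ of at most $k$ centers with*
$$\mathrm{cost}_{2\alpha z_1}(F,\mu,\hat C)\le32\alpha\min_{|C|\le k}\mathrm{cost}_{z_1}(F,\mu,C).$$

## III. Lower Bounds on the Redundancy

In this section the faults are stragglers and the points lie on a line. The only fact that we use about the load is that $A$ has at most $rn$ ones. A set of machines *hides* an index $j$ if it contains every machine that receives point $j$.

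**Lemma III.1.** *If $r\le t/4$, then for every seed some set of $t$ machines hides at least $\rho n$ indices, where $\rho=\beta^{4r}/2$.*

*Proof.* At least $n/2$ columns of $A$ have weight $w\le2r\le t/2$. A uniformly random set of $t$ machines hides such a column with probability
$$\prod_{i<w}\frac{t-i}{m-i}\ge(\beta/2)^w\ge\beta^{4r}.$$
The claim follows by averaging. □

### A. Arbitrary Approximation Factor

**Theorem III.2.** *Let $k\ge2$, $n\ge\max\{k,z+1\}$ and $c<\infty$. Every scheme that is $(t,z,c)$-resilient against stragglers satisfies*
$$r\ge\frac{9}{10}\cdot\frac{t+1}{z+1}\qquad\text{and}\qquad r\ge\min\Big\{\frac t4,\ \frac{\ln K}{8\ln(m/t)}\Big\}.$$
*In particular, $r=\Omega(\Phi(1))$.*

*Proof.* We use random datasets that are independent of the seed and have $\mathrm{OPT}=0$. On such a dataset, the scheme fails whenever $z+1$ points lie outside $\hat C$.

For the first bound, choose $z+1$ indices uniformly at random. Put their points at one common location, uniform in $[1,2]$, and put all other points at $0$. The expected number of machines that hold a chosen point is at most $(z+1)r$. If this number is at most $t$, the adversary silences these machines. The output is then independent of the location, so the scheme fails almost surely. Markov's inequality gives $9/10\le(z+1)r/(t+1)$.

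For the second bound, assume $r\le t/4$ and silence the machines given by Lemma III.1. Choose $k-1$ indices uniformly at random. Give them independent uniform locations in $[1,2]$, and put all other points at $0$. Almost surely, no hidden chosen point lies in $\hat C$.

The number of hidden chosen points is hypergeometric. Its mean is at least $(k-1)\rho$, and its variance is at most its mean. If $(k-1)\rho\ge8(z+1)$, Chebyshev's inequality shows that it exceeds $z$ with probability at least $1/2$, which contradicts resilience. Hence $k/(z+1)\le32\beta^{-4r}\le\beta^{-8r}$, where we used $r\ge1$ and $\beta\le1/3$. □

**Remark 1.** For $z=0$, the theorem gives $r=\Omega(t)$ even for random assignments. Now suppose that $A$ is fixed and that the guarantee must hold for all datasets. By the first argument above, no set of $t$ machines can hide $z+1$ indices. So at most $z\binom mt$ columns have weight at most $t$, and $r\ge(t+1)\big(1-z\binom mt/n\big)$. This tends to $t+1$ as $n\to\infty$. Thus randomness and outliers are both needed to improve on order $t$.

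### B. Approximation Factor Close to One

**Theorem III.3.** *Let $k\ge3$, $z\le k$, $0<\varepsilon\le1$ and $n\ge20k^2/\varepsilon^2$. Every scheme that is $(t,z,1+\varepsilon)$-resilient against stragglers satisfies*
$$r\ge\min\Big\{\frac t4,\ \frac{\ln(1/\varepsilon)}{17\ln(m/t)}\Big\}.$$
*Together with Theorem III.2, this gives $r=\Omega(\Phi(\varepsilon))$.*

The proof is in Appendix A. It makes the FC choose, about $k/3$ times, the larger of two groups of nearly equal size. The hidden points mask the difference.

## IV. Data Assignment

Our assignments have two layers. The points are first partitioned into $N$ *blocks* $P_1,\dots,P_N$, and the blocks are then placed on machines. This section concerns the first layer.

Let $Q_1,Q_2,\dots$ be the nonempty clusters of $C^*$, with centers $c_a$ and sizes $n_a$. They are used only in the analysis. For $T\subseteq[N]$ and $\xi\in\mathbb R^N$, put

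$$P_T=\bigcup_{i\in T}P_i,\qquad M_{ia}=|P_i\cap Q_a|,\qquad M_{Ta}=|P_T\cap Q_a|,\qquad D_a(\xi)=\sum_{i=1}^N\xi_i\Big(M_{ia}-\frac{n_a}N\Big).$$

Thus $D_a(\mathbf 1_T)$ is the amount by which the blocks in $T$ exceed their fair share of $Q_a$. For $1\le u\le N$, let $\kappa_u=17(u/N)^{1/8}$.

**Property IV.1 ($s$-spread partition).** Let $s\in[N]$. The partition is *$s$-spread* if both of the following hold.

(i) For every integer $u\in[s,N]$ and every $\xi\in[-1,1]^N$ with at most $u$ nonzero entries,
$$\sum_a\min\Big\{|D_a(\xi)|,\ \frac{D_a(\xi)^2}{\kappa_un_a}\Big\}\le50u.$$

(ii) For every $T$ with $|T|\le s$, we have $\mathrm{cost}_{4s}(P_T,C^*)\le\kappa_s\,\mathrm{OPT}$.

Theorem VI.1 shows that a random partition is $s$-spread with high probability when $k^2\le sN$, whatever the value of $n$. From now on we write $\kappa=\kappa_s$.

### A. Serving the Lost Blocks

Call a cluster *$T$-heavy* if $M_{Ta}>2\kappa n_a$.

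**Lemma IV.1.** *Suppose that the partition is $s$-spread and $\kappa\le1/4$. Let $|T|\le s$. Then $P_T$ contains at most $100s$ points of $T$-heavy clusters. Moreover, there is a set $Z$ of at most $104s$ points such that, for every set of centers $C$ and every $L\in(0,\infty]$,*
$$\mathrm{cost}^L(P\setminus Z,C)\le(1+16\kappa)\,\mathrm{cost}^L(P\setminus P_T,C)+18\kappa\,\mathrm{OPT}.$$

*Proof.* Since $s/N\le\kappa$, a $T$-heavy cluster satisfies
$$D_a(\mathbf 1_T)\ge M_{Ta}-\kappa n_a>\max\{\kappa n_a,\ M_{Ta}/2\}.$$
Its term in Property IV.1(i), with $u=s$, is therefore more than $M_{Ta}/2$. This proves the first claim.

Let $Z$ consist of these points and the at most $4s$ points removed in Property IV.1(ii). A cluster that is not $T$-heavy has $|Q_a\setminus P_T|\ge n_a/2$, and so $M_{Ta}\le4\kappa|Q_a\setminus P_T|$. Applying (2) twice gives

$$\begin{aligned}\mathrm{cost}^L(P_T\setminus Z,C)&\le2\kappa\,\mathrm{OPT}+8\kappa\sum_a|Q_a\setminus P_T|\,d_L(c_a,C)^q\\&\le2\kappa\,\mathrm{OPT}+8\kappa\big(2\,\mathrm{OPT}+2\,\mathrm{cost}^L(P\setminus P_T,C)\big).\end{aligned}$$

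Adding the cost of $P\setminus P_T$ completes the proof. □

### B. A Spectral Certificate

Property IV.1 involves exponentially many sets of blocks. It implies a single matrix inequality, which the FC can use in a convex program. Let $\Gamma=2\cdot10^5$.

**Lemma IV.2.** *If the partition is $s$-spread, there are $\eta_1,\dots,\eta_N\ge0$ with $\sum_i\eta_i\le\Gamma s$ such that*
$$\sum_a\frac{D_a(\xi)^2}{n_a}\le\sum_i(\Gamma+\eta_i)\,\xi_i^2\qquad\text{for all }\xi\in\mathbb R^N.$$

The proof is in Appendix B. It is important that $\Gamma$ is a constant, since a logarithmic factor here would reappear in the number of outliers.

## V. Straggler and Byzantine Resilient Clustering

In this section the FC holds one weighted set $(Y_i,g_i)$ for each block. It is the correct summary of $P_i$ unless $i$ belongs to an unknown set $B$ of at most $\tau$ *corrupted* blocks. A missing or malformed summary is replaced by the empty set. We assume that

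$$\text{the partition is $s$-spread},\qquad 3\tau\le s,\qquad\kappa\le1/4. \tag{4}$$

The guarantees below are deterministic. They hold for every such $B$ and all contents of the corrupted summaries.

### A. Clustering by Trimming

The first algorithm chooses the centers and the blocks to be trusted at the same time.

> **Algorithm 1** Trimmed clustering
>
> 1: **Input:** Summaries $(Y_i,g_i)$ for $i\in[N]$, and the bound $\tau$.
>
> 2: Minimize $\sum_{i\in R}\mathrm{cost}(Y_i,g_i,C)$ over all $R\subseteq[N]$ with $|R|=N-\tau$ and all sets $C$ of at most $k$ centers.
>
> 3: **Return** the minimizing set of centers $\hat C$.

**Theorem V.1.** *Assume (4), and let $0<\varepsilon\le1$ and $\kappa\le\varepsilon/200$. If the correct summaries are $(\varepsilon/10)$-coresets, Algorithm 1 returns $\hat C$ with*
$$\mathrm{cost}_{104s}(P,\hat C)\le(1+\varepsilon)\,\mathrm{OPT}.$$
*If they are $1$-center summaries, the same holds with the factor $3^q+\varepsilon$.*

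*Proof.* Let $(R,\hat C)$ be the minimizer, let $v$ be its value, and put $G=R\setminus B$. We bound $v$ by the value of $C^*$ on some $N-\tau$ uncorrupted blocks.

For $\delta$-coresets this gives $v\le(1+\delta)\mathrm{OPT}$. Hence $\mathrm{cost}(P_G,\hat C)\le\frac{1+\delta}{1-\delta}\mathrm{OPT}$.

For $1$-center summaries, (3) and Minkowski's inequality give $v^{1/q}\le2\,\mathrm{OPT}^{1/q}$. A second application gives $\mathrm{cost}(P_G,\hat C)^{1/q}\le\mathrm{OPT}^{1/q}+v^{1/q}\le3\,\mathrm{OPT}^{1/q}$.

The set $T=[N]\setminus G$ has at most $2\tau\le s$ elements. Lemma IV.1 with $L=\infty$ now gives both claims. □

### B. Computationally Efficient Clustering

Algorithm 1 searches over subsets of blocks. The difficulty in avoiding this search is that corrupted blocks may report a fictitious cluster of very large weight. A real cluster of that weight would be spread over many blocks. We therefore let the FC move the reported weight, as cheaply as possible, until it satisfies an inequality like that of Lemma IV.2. After this step, the locations dominated by corrupted blocks carry only $O(s)$ weight.

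The correct summaries are now $\alpha$-center summaries. A summary is well formed if it has at most $k$ points and positive integer weights of total at most $n$. Let $F=\bigcup_iY_i$. For $i\in[N]$, $y\in Y_i$ and $f\in F$, the program has the following variables:

- $w_i\in[0,1]$, the retained fraction of block $i$;
- $\varphi_{iyf}\ge0$, the weight moved from $y$ to $f$;
- $o_{iy}\ge0$, the weight discarded at $y$;
- auxiliary variables $\eta_i\ge0$ and $E_{if}\in[-n,n]$.

Write $X_{if}=\sum_y\varphi_{iyf}$ and $\mu_f=\sum_iX_{if}$. The objective is $V=\sum_{i,y,f}\varphi_{iyf}\,d(y,f)^q$, and the constraints are

$$\sum_i(1-w_i)\le\tau,\qquad\sum_{i,y}o_{iy}\le100s,\qquad\sum_i\eta_i\le\Gamma s, \tag{5}$$

$$\sum_f\varphi_{iyf}+o_{iy}=w_i\,g_i(y),\qquad X_{if}\le\frac{2\mu_f}N+E_{if}, \tag{6}$$

$$\mathcal M:=\begin{pmatrix}2\,\mathrm{diag}(\Gamma+\eta_i)&E\\E^{\mathsf T}&\mathrm{diag}(\mu_f)\end{pmatrix}\succeq0. \tag{7}$$

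A point is *nearly feasible* if it satisfies all the linear constraints and $\mathcal M+I/|F|\succeq0$.

**Lemma V.2.** *Assume (4) and $|F|>k$. A nearly feasible point with $V=O(\mathrm{OPT})$ can be found in time polynomial in $N$, $\log n$ and the bit length of the summaries.*

The proof is in Appendix C.

> **Algorithm 2** Clustering with a semidefinite filter
>
> 1: **Input:** Summaries $(Y_i,g_i)$ for $i\in[N]$, and the parameters $\tau$ and $s$.
>
> 2: If $|F|\le k$, return any $k$ centers that include $F$.
>
> 3: Compute a nearly feasible point as in Lemma V.2.
>
> 4: Apply Lemma II.1 to $(F,\mu)$ with $z_1=161\Gamma s$.
>
> 5: **Return** the resulting set of centers $\hat C$.

**Theorem V.3.** *There is an absolute constant $c_1$ such that, under (4), Algorithm 2 runs in polynomial time and returns at most $k$ centers with*
$$\mathrm{cost}_{c_1s}(P,\hat C)\le c_1\,\mathrm{OPT}.$$

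*Proof.* If $|F|\le k$, the claim follows from (3) and Lemma IV.1 with $T=B$. Assume that $|F|>k$.

*The corrupted blocks dominate little weight.* Put $X_{Bf}=\sum_{i\in B}X_{if}$ and $E_{Bf}=\sum_{i\in B}E_{if}$. Taking the Schur complement in $\mathcal M+I/|F|$ and testing it on $\mathbf 1_B$ gives

$$\sum_f\frac{E_{Bf}^2}{\mu_f+1/|F|}\le\sum_{i\in B}(2\Gamma+2\eta_i+1)\le5\Gamma s. \tag{8}$$

Call $f$ *tainted* if $X_{Bf}>\mu_f/2$. By (4) we have $2\tau/N\le1/4$, so (6) gives $E_{Bf}>\mu_f/4$ for every tainted $f$. A tainted $f$ with $\mu_f\ge1/|F|$ therefore contributes at least $\mu_f/32$ to (8). The other tainted locations have total weight at most $1$. So the total tainted weight is at most $160\Gamma s+1\le z_1$.

*The remaining weight is cheap to cluster.* If $f$ is not tainted, then $\mu_f\le2\sum_{i\notin B}\sum_y\varphi_{iyf}$. By (2), (6) and (3),

$$\sum_{f\text{ not tainted}}\mu_f\,d(f,C^*)^q\le4V+4\sum_{i\notin B}\mathrm{cost}(Y_i,g_i,C^*)=O(\mathrm{OPT}).$$

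Lemma II.1 now gives $\mathrm{cost}_{2\alpha z_1}(F,\mu,\hat C)=O(\mathrm{OPT})$. Hence, for every finite $L>0$,

$$\mathrm{cost}^L(F,\mu,\hat C)=O(\mathrm{OPT}+sL^q). \tag{9}$$

*Returning to the data.* Let $G=\{i\notin B:w_i\ge1/2\}$. By (5), at most $3\tau\le s$ blocks lie outside $G$. For $i\in G$ we have $g_i(y)\le2\big(\sum_f\varphi_{iyf}+o_{iy}\big)$. Therefore

$$\sum_{i\in G}\mathrm{cost}^L(Y_i,g_i,\hat C)\le4V+4\,\mathrm{cost}^L(F,\mu,\hat C)+200sL^q.$$

Together with (2), (3) and (9), this gives $\mathrm{cost}^L(P_G,\hat C)=O(\mathrm{OPT}+sL^q)$. By Lemma IV.1 there is a set $Z$ of at most $104s$ points such that, for every finite $L>0$,
$$\mathrm{cost}^L(P\setminus Z,\hat C)=O(\mathrm{OPT}+sL^q).$$

If $\mathrm{OPT}>0$, take $L^q=\mathrm{OPT}/s$. Then only $O(s)$ points of $P\setminus Z$ are at distance at least $L$ from $\hat C$, and the others have total cost $O(\mathrm{OPT})$. If $\mathrm{OPT}=0$, letting $L\to0$ shows that only $O(s)$ points lie outside $\hat C$. □

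## VI. Construction of Data Assignment Matrix

### A. Construction without Redundancy

**Theorem VI.1.** *Let $s\in[N]$ and $k^2\le sN$. Fix any dataset, and put each point in an independent, uniformly random block. The partition is $s$-spread with probability at least $1-3e^{-2s}$.*

The proof is in Appendix D. Taking the blocks to be the machines gives the following.

**Corollary VI.2.** *There is an absolute constant $c_2>0$ with the following property. Let $t,k\le c_2m$, and fix any dataset. Send each point to one independent, uniformly random machine, and let each honest machine send one $\alpha$-center summary. With probability at least $1-3e^{-6t}$, for every set of at most $t$ Byzantines and all their messages, Algorithm 2 returns a solution of cost $O(\mathrm{OPT})$ with $O(t+k^2/m)$ outliers.*

*Proof.* Take $N=m$, $\tau=t$ and $s=\max\{3t,\lceil k^2/m\rceil\}$. Then $s/N\le3c_2+c_2^2$, so $\kappa\le1/4$ if $c_2$ is small enough. Apply Theorems VI.1 and V.3. □

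For $k\ge2$, Theorem III.2 shows that $\Omega(t)$ outliers are necessary when each point has one copy.

**Remark 2.** If $t\le c_2m$ but $k>c_2m$, each machine can split its points at random into $b=\lceil k/(c_2m)\rceil$ blocks and send $b$ summaries. The same proof, with $N=bm$ and $\tau=bt$, gives $O(t+k)$ outliers without redundancy.

### B. Construction with Optimal Redundancy

To reduce the number of outliers further, we use redundancy to reduce the number of corrupted blocks. Given integers $\tau\ge1$ and $N_0\ge\tau+1$, set

$$r_0=\Big\lceil160+\frac{80t}{\tau+1}+\frac{40\ln\big(N_0/(\tau+1)\big)}{\ln(m/t)}\Big\rceil. \tag{10}$$

Suppose that $r_0\le m/10$. Put $m'=\lfloor m/r_0\rfloor$ and $N=m'\lceil N_0/m'\rceil$. Form $r_0$ disjoint groups of $m'$ machines. Independently in each group, deal out the $N$ blocks uniformly at random in equal shares. Every block then has exactly $r_0$ copies.

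**Lemma VI.3.** *With probability at least $1-\beta^{\tau+1}$, the following holds for every set of $t$ machines: at most $\tau$ blocks have $r_0/2$ or more of their copies on these machines.*

The proof is in Appendix E. We can now state the main upper bound.

**Theorem VI.4.** *Let $1\le t\le m/3$, $k\ge1$, $z\ge0$ and $0<\varepsilon\le1$. Let $n$ exceed a suitable fixed polynomial in $m,k,z$ and $1/\varepsilon$.*

*(a) There is a scheme with redundancy $O(\Phi(\varepsilon))$ that is $(t,z,1+\varepsilon)$-resilient against Byzantines.*

*(b) There is a polynomial-time scheme with redundancy $O(\Phi(1))$ that is $(t,z,O(1))$-resilient against Byzantines.*

*In both schemes, each machine sends a number of weighted points that is polynomial in $k$, $z$ and $1/\varepsilon$.*

*Proof.* For (a) we use $(\varepsilon/10)$-coresets and Algorithm 1. For (b) we set $\varepsilon=1$ and use $\alpha$-center summaries and Algorithm 2. Let $c_0=3\max\{104,c_1\}$ and $\tau=\lfloor z/c_0\rfloor$. If $\tau\ge3$, put

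$$s=3\tau,\qquad N_0=\big\lceil\max\{k^2/s,\ s(3400/\varepsilon)^8\}\big\rceil,$$

and define $r_0$ by (10). In this case $s=\Theta(z+1)$, and so

$$r_0=O\Big(1+\frac t{z+1}+\frac{\ln(K/\varepsilon)}{\ln(m/t)}\Big),\qquad\min\{t,r_0\}=O(\Phi(\varepsilon)).$$

*Case 1: $\tau<3$ or $r_0>t/4$.* Here $t=O(\Phi(\varepsilon))$, so repetition is affordable. Split the points evenly into $\lfloor m/(2t+1)\rfloor$ blocks, and give each block to its own $2t+1$ machines. The redundancy is $O(t)$. Majority votes recover all summaries, and the FC clusters their union, exactly in (a) and approximately in (b). By Definition II.2, (2) and (3), this gives the required factor with no outliers.

*Case 2: $\tau\ge3$ and $r_0\le t/4$.* Then $r_0\le m/10$. Partition the points at random into $N$ blocks, and place the blocks as above. If some block has more than $2n/N$ points, use an even partition instead and count this event as a failure. By the Chernoff bound, its probability is at most $Ne^{-n/(3N)}$. The load is at most $2n/m'$, so the redundancy is at most $3r_0=O(\Phi(\varepsilon))$.

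Each machine sends one summary for each of its $\lceil N_0/m'\rceil\le N_0$ blocks. For each block, the FC takes the summary reported by more than half of its holders, if there is one. Lemma VI.3 leaves at most $\tau$ blocks corrupted.

The choice of $N_0$ gives $k^2\le sN$ and $\kappa\le\varepsilon/200$. Theorems VI.1, V.1 and V.3 therefore give the required factor with at most $c_0\tau\le z$ outliers. The total failure probability is at most
$$3^{-\tau-1}+3e^{-6\tau}+Ne^{-n/(3N)}.$$
Since $N\le N_0+m$, this is below $1/10$ once $n$ exceeds a polynomial in $m,k,z$ and $1/\varepsilon$. □

## VII. Conclusion

Order $t$ copies of each point are necessary if every point must be served, or if one assignment must work for all large datasets. With a random assignment and $z$ outliers, the term $t$ drops to $t/(z+1)$, at the price of an additive logarithmic term. For $k\ge3$, $z\le k$ and large $n$, we determined the optimal redundancy up to an absolute constant. It has the same order for stragglers and for Byzantines, and it does not depend on $n$ or the dimension.

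Three questions remain. For $z>k$, our bounds match for each fixed $\varepsilon$, but we have not determined the dependence on $\varepsilon$. Our redundant schemes may send several summaries per machine, and we do not know whether one summary suffices for a polynomial-time FC at the same redundancy. Finally, our constants are large, and a practical version of Algorithm 2 would need a much sharper analysis.

## Appendix

### Outline of Appendix

- Appendix A proves the lower bound for factors close to one (Theorem III.3).
- Appendix B proves the spectral certificate (Lemma IV.2).
- Appendix C proves the two lemmas used by Algorithm 2 (Lemmas V.2 and II.1).
- Appendices D and E analyze the two layers of the assignment (Theorem VI.1 and Lemma VI.3).

### A. Lower Bound for Factors Close to One

*Proof of Theorem III.3.* Assume $r\le t/4$, and silence the machines given by Lemma III.1. Put

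$$p=\lfloor k/3\rfloor,\qquad\Delta=16,\qquad\Lambda=2^{18},\qquad h=\lceil\Lambda/\rho\rceil.$$

We show that the scheme fails with probability at least $1/6$ if $\varepsilon h\le1$. It follows that $1/\varepsilon<h\le2^{20}\beta^{-4r}\le\beta^{-17r}$, which is the claim.

*The dataset.* For $j\in[k-p]$, call the interval $[10j-2,10j+3]$ a *region*. Group the first $2p$ regions into $p$ pairs. In each pair, choose one region independently and uniformly to be *favored*. A favored region $j$ has $h+\Delta$ *light* points at $10j+1$. Its partner $j'$ has $h-\Delta$ light points at $10j'+1$.

Divide the other $n-2ph$ points as evenly as possible among the locations $10j$, $j\in[k-p]$. Since $h\le1/\varepsilon$, each of these locations receives at least $n':=\max\{4h^2,\,2ph+z+1\}$ points. Finally, list all points in a uniformly random order. Placing centers at all locations $10j$ and at the favored light locations shows that $\mathrm{OPT}\le p(h-\Delta)$.

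*The cost of wrong choices.* We use the inequality $\mathrm{cost}_z(P,\hat C)\ge\mathrm{cost}^1(P,\hat C)-z$. If some region has no center, the right side is at least $n'-z>2ph$, and the scheme fails. In that case we say that no region is chosen. Otherwise, a region is *chosen* if it contains at least two centers. In both cases at most $p$ regions are chosen.

Consider a region with one center and $a\le2h$ light points. The truncated distances $x,y\le1$ from the center to the two locations satisfy $x+y\ge1$. So the truncated cost of the region is at least
$$n'x^2+ay^2\ge\frac{n'a}{n'+a}\ge a-1.$$

Let $u$ be the number of favored regions that are not chosen. The chosen regions contain at most $p(h+\Delta)-2u\Delta$ of the $2ph$ light points. If every region has a center, it follows that
$$\mathrm{cost}_z(P,\hat C)\ge p(h-\Delta)+2u\Delta-2p-z.$$
We have $z\le k\le5p$. So if $u\ge p/4$, the right side is at least $p(h-\Delta+1)>(1+\varepsilon)\mathrm{OPT}$. It remains to prove that $\Pr[u\ge p/4]\ge1/6$.

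*The favored region is hard to identify.* Fix a pair. The number of hidden indices among its $2h$ light points is hypergeometric with mean at least $2\Lambda$. By Chebyshev's inequality, it is below $\Lambda$ with probability at most $2/\Lambda\le1/8$.

Condition on the seed, on the set of these $2h$ indices, and on all other points. Suppose that at least $\Lambda$ of these indices are hidden. Reveal to the FC all $2h$ points except for $\Lambda$ fixed hidden ones. The number of revealed points in the first region of the pair is a sufficient statistic. Denote it by $J_b$ when that region has $h+b$ light points. Then

$$\Pr[J_b=j]=\binom{2h-\Lambda}{j}\binom{\Lambda}{h+b-j}\Big/\binom{2h}{h+b}.$$

We have $\binom aj\le2^a/\sqrt a$, $\binom{2h}h\ge4^h/(2\sqrt h)$ and $\Lambda\le h$. Hence $\Pr[J_0=j]\le2/\sqrt\Lambda$ for all $j$.

Binomial coefficients are symmetric and unimodal, so $\Pr[J_\Delta=j]-\Pr[J_{-\Delta}=j]$ changes sign only once, at $j=h-\Lambda/2$. Nested random subsets give a coupling with $J_0-\Delta\le J_{-\Delta}\le J_\Delta\le J_0+\Delta$. The total variation distance between $J_\Delta$ and $J_{-\Delta}$ is therefore

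$$\max_j\Pr[J_{-\Delta}\le j<J_\Delta]\le\max_j\Pr[j-\Delta<J_0\le j+\Delta]\le\frac{4\Delta}{\sqrt\Lambda}=\frac18.$$

Removing the conditioning, the probability that the favored region is chosen exceeds the probability that its partner is chosen by at most $1/4$. Sum this over the pairs. Since at most $p$ regions are chosen, we get $\mathbb E[p-u]\le5p/8$. Markov's inequality gives $\Pr[u<p/4]\le5/6$. □

### B. The Spectral Certificate

*Proof of Lemma IV.2.* For vectors indexed by clusters, let $\langle v,v'\rangle_*=\sum_av_av'_a/n_a$, with norm $\|\cdot\|_*$. We first show that

$$\|D(\xi)\|_*\le346\sqrt s\qquad\text{whenever }\|\xi\|_\infty\le1\text{ and }\|\xi\|_2^2\le s. \tag{11}$$

*Dyadic decomposition.* Rank the coordinates of $\xi$ by decreasing absolute value. Let $J\ge0$ be the least integer with $2^Js\ge N$. Let $I_0$ contain the first $s$ coordinates. For $1\le j\le J$, let $I_j$ contain those with rank in $(2^{j-1}s,2^js]$.

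Write $\xi=\sum_j\sigma_j\xi^{(j)}$, where $\sigma_j=\max_{i\in I_j}|\xi_i|$ and $\xi^{(j)}\in[-1,1]^N$ is supported on $I_j$. Put $b_j=\sigma_j\sqrt{2^js}$. Then $b_0^2\le s$ and $b_1^2\le2s$. For $j\ge2$,
$$b_j^2=4\sigma_j^2|I_{j-1}|\le4\sum_{i\in I_{j-1}}\xi_i^2.$$
Hence $\sum_jb_j^2\le7s$.

Let $u_j=\min\{2^js,N\}$. Split $D(\xi^{(j)})=U^{(j)}+V^{(j)}$, where $U^{(j)}$ keeps the coordinates with $|D_a(\xi^{(j)})|\le\kappa_{u_j}n_a$ and $V^{(j)}$ keeps the others. Property IV.1(i) gives

$$\|U^{(j)}\|_*^2\le50\kappa_{u_j}2^js,\qquad\|V^{(j)}\|_1\le50\cdot2^js.$$

*The small coordinates.* Since $2^Js<2N$, we have $\sum_j\kappa_{u_j}\le17\cdot2^{1/8}/(1-2^{-1/8})\le225$. By the triangle and Cauchy–Schwarz inequalities,

$$\Big\|\sum_j\sigma_jU^{(j)}\Big\|_*\le\sum_jb_j\sqrt{50\kappa_{u_j}}\le\sqrt{7s\cdot50\cdot225}\le281\sqrt s.$$

*The large coordinates.* We always have $|V^{(l)}_a|\le2n_a$. Therefore $|\langle V^{(j)},V^{(l)}\rangle_*|\le100s\,2^{\min\{j,l\}}$, and

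$$\Big\|\sum_j\sigma_jV^{(j)}\Big\|_*^2\le100\sum_{j,l}b_jb_l\,2^{-|j-l|/2}\le600\sum_jb_j^2\le65^2s.$$

The two bounds together prove (11).

*From (11) to a matrix inequality.* Let $\mathcal G\succeq0$ be the matrix with $\xi^{\mathsf T}\mathcal G\xi=\|D(\xi)\|_*^2$. Consider the semidefinite program

$$\max\{\langle\mathcal G,\Sigma\rangle:\ \Sigma\succeq0,\ \Sigma_{ii}\le1\text{ for all }i,\ \operatorname{tr}\Sigma\le s\}.$$

Given a feasible $\Sigma$, draw $\gamma\sim\mathcal N(0,\Sigma)$ and set $\xi_i=\sqrt{\Sigma_{ii}}\operatorname{sgn}(\gamma_i)$. This vector satisfies the conditions in (11). Also $\mathbb E\,\xi\xi^{\mathsf T}\succeq\frac2\pi\Sigma$, by the arcsine formula and the Schur product theorem [22]. So the value of the program is at most $\frac\pi2\cdot346^2s\le\Gamma s$.

The program is strictly feasible. By duality there are $\omega\ge0$ and $\eta_i\ge0$ with $\mathcal G\preceq\omega I+\mathrm{diag}(\eta_i)$ and $\omega s+\sum_i\eta_i\le\Gamma s$. In particular $\omega\le\Gamma$, and the lemma follows. □

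### C. The Steps of the Efficient Algorithm

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest distances between distinct points of $F$. We assume rational coordinates. Distances are needed only up to a constant factor, so square roots can be replaced by rational approximations.

*Proof of Lemma V.2.* We first construct a feasible point with small objective.

Call a cluster *weak* if $M_{Ba}>n_a/2$. Weak clusters are $B$-heavy, and each has fewer points outside $P_B$ than inside. By Lemma IV.1, they have at most $100s$ points outside $P_B$ in total. For every other cluster $a$, let $f_a$ be a point of $F$ nearest to $c_a$. Let $\mathcal A_f$ be the set of such clusters with $f_a=f$.

Set $w_i=0$ for $i\in B$ and $w_i=1$ otherwise. Each $x\in Q_a\setminus P_B$ contributes one unit of weight at $\pi(x)$. Discard this unit if $a$ is weak, and move it to $f_a$ otherwise. Take $\eta$ from Lemma IV.2. For all $i\in[N]$, including the corrupted blocks, set
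$$E_{if}=\sum_{a\in\mathcal A_f}\Big(M_{ia}-\frac{n_a}N\Big).$$

The constraints (5) and the equalities in (6) hold by construction. We have $X_{if}\le\sum_{a\in\mathcal A_f}M_{ia}$ and $\mu_f\ge\frac12\sum_{a\in\mathcal A_f}n_a$, which gives the inequalities in (6).

If $\mu_f=0$, then $\mathcal A_f$ is empty and column $f$ of $E$ is zero. For every $\xi$, the Cauchy–Schwarz inequality and Lemma IV.2 give

$$\sum_{f:\mu_f>0}\frac{(\xi^{\mathsf T}E)_f^2}{\mu_f}\le2\sum_{f:\mu_f>0}\frac{\big(\sum_{a\in\mathcal A_f}D_a(\xi)\big)^2}{\sum_{a\in\mathcal A_f}n_a}\le2\sum_a\frac{D_a(\xi)^2}{n_a}\le2\sum_i(\Gamma+\eta_i)\xi_i^2.$$

This is the Schur complement form of (7).

Since $\pi(x)\in F$, we have $d(\pi(x),f_a)\le2d(\pi(x),c_a)$. By (2) and (3), the objective value $V_0$ of this point is at most $8(\alpha+1)\mathrm{OPT}$. The moved weights are integers, so either $V_0=0$ or $d_{\min}^q\le V_0\le n\,d_{\max}^q$.

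*Finding a nearly feasible point.* Try the budgets $v=0,d_{\min}^q,2d_{\min}^q,4d_{\min}^q,\dots$ in order, up to $2n\,d_{\max}^q$. For each budget, consider the rational polytope defined by the linear constraints, the inequality $V\le v$, and the inequalities $\zeta^{\mathsf T}\mathcal M\zeta\ge0$. Here $\zeta$ ranges over the vectors with entries in $[-1,1]\cap2^{-b}\mathbb Z$, for a polynomially large precision $b$.

The ellipsoid method finds a point of such a polytope, or proves it empty, in polynomial time, given a separation oracle [25, Sec. 6.4]. We stop as soon as it queries or returns a nearly feasible point. Any other query violates an explicit linear constraint, or else $\mathcal M$ has an eigenvalue below $-1/|F|$. In the second case the linear constraints bound the entries of $\mathcal M$, so rounding an approximate eigenvector gives a violated inequality.

Each run therefore finds a nearly feasible point with $V\le v$, or proves that the polytope is empty. The polytope is nonempty when $v\ge V_0$. Hence the search ends with $V\le2V_0$. □

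*Proof of Lemma II.1.* We may assume that $|F|>k$. Let $U$ be the minimum of $\mathrm{cost}_{z_1}(F,\mu,C)$ over sets $C\subseteq F$ of at most $k$ centers. Moving each center to its nearest point of $F$ shows that $U$ is at most $4$ times the unrestricted minimum.

Let $L$ run through $d_{\min},2d_{\min},4d_{\min},\dots$, up to the first value that is at least $d_{\max}$. For each $L$, compute an $\alpha$-approximate solution $C_L\subseteq F$ in the metric $d_L$. Then $\mathrm{cost}^L(F,\mu,C_L)\le\alpha(U+z_1L^q)$. Return the candidate with the smallest value of $\mathrm{cost}_{2\alpha z_1}$.

If $z_1L^q<U$ for all $L$ in the list, the last candidate has untruncated cost at most $2\alpha U$. Otherwise, take the first $L$ with $z_1L^q\ge U$. At most $2\alpha z_1$ weight is at distance $L$ or more from $C_L$. If $L=d_{\min}$, the remaining weight has cost $0$. If $L>d_{\min}$, it has cost at most $2\alpha z_1L^q\le8\alpha U$. □

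### D. Random Partitions Are Spread

*Proof of Theorem VI.1.* For an integer $u\in[s,N]$, put

$$\theta=\frac uN,\qquad\lambda=1+\frac34\ln\frac1\theta,\qquad\nu=\theta e^\lambda=e\,\theta^{1/4}.$$

Since $\lambda\le6\theta^{-1/8}$, we have $\nu\lambda\le\kappa_u$. The number of vectors in $\{0,\pm1\}^N$ with exactly $u$ nonzero entries is at most $(2e/\theta)^u\le e^{2\lambda u}$.

*Part (i).* Fix one such vector $\xi$. The variables $D_a=D_a(\xi)$ are independent. Each is a centered sum of $n_a$ independent copies of a variable with absolute value at most $1$ and second moment $\theta$. The inequality $e^y\le1+y+y^2e^{|y|}/2$ gives
$$\mathbb E\,e^{vD_a}\le e^{n_a\nu v^2/2}\qquad\text{for }|v|\le\lambda.$$

Define
$$H_a=\max_{|v|\le\lambda}\big(vD_a-n_a\nu v^2/2\big).$$
If $|D_a|\le\nu\lambda n_a$, then $H_a=D_a^2/(2n_a\nu)$. Otherwise $H_a\ge\lambda|D_a|/2$. In both cases,

$$\min\Big\{|D_a|,\ \frac{D_a^2}{\kappa_un_a}\Big\}\le\frac{2H_a}\lambda. \tag{12}$$

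The variable $H_a$ is an increasing function of $|D_a|$. Applying the Chernoff bound to each tail of $D_a$ gives $\Pr[H_a\ge x]\le2e^{-x}$, and hence $\mathbb E\,e^{H_a/2}\le3$. Also $H_a\le D_a^2/(2n_a\nu)$ always holds, so $\mathbb EH_a\le\theta/(2\nu)=\theta^{3/4}/(2e)$.

For $y\ge0$ we have $e^y-1\le y^{2/3}e^y$. Hölder's inequality therefore gives

$$\mathbb E\,e^{H_a/6}-1\le\Big(\frac{\mathbb EH_a}6\Big)^{2/3}\big(\mathbb E\,e^{H_a/2}\big)^{1/3}\le\frac{\sqrt\theta}6.$$

This bound does not depend on $n_a$. The assumption $k^2\le sN$ gives $k\sqrt\theta\le u$. By independence,

$$\Pr\Big[\sum_aH_a>25\lambda u\Big]\le e^{(u-25\lambda u)/6}\le e^{-4\lambda u}.$$

Take a union bound over $\xi$. Except with probability $e^{-2\lambda u}\le e^{-2u}$, we have $\sum_aH_a\le25\lambda u$ for all these sign vectors. The sum $\sum_aH_a$ is a convex function of $\xi$. So the bound extends to all $\xi\in[-1,1]^N$ with at most $u$ nonzero entries. By (12), this proves (i) for the given $u$.

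*Part (ii).* Take $u=s$. It suffices to consider sets $T$ of size exactly $s$. Order the points by decreasing distance to $C^*$, and let $S_j$ be the number of points of $P_T$ among the first $j$.

Since $1+\theta e^\lambda\le e^\nu$, the process $\exp(\lambda S_j-\nu j)$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, except with probability $e^{-4\lambda s}$,
$$S_j\le4s+\nu j/\lambda\le4s+\kappa_sj\qquad\text{for all }j.$$

Remove the first $4s$ points of $P_T$, or all of them if there are fewer. For every $j$, at most $\kappa_sj$ of the remaining points are among the first $j$. The costs are nonincreasing in this order. Summation by parts therefore bounds the cost of the remaining points by $\kappa_s\mathrm{OPT}$. A union bound over $T$ shows that (ii) fails with probability at most $e^{-2s}$.

The total failure probability is at most $\sum_{u\ge s}e^{-2u}+e^{-2s}\le3e^{-2s}$. □

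### E. Placing the Blocks on Machines

*Proof of Lemma VI.3.* Fix $t$ machines and $\tau+1$ blocks. Let $S$ be the total number of copies of these blocks on these machines. Let $\beta_j$ be the fraction of group $j$ that belongs to the fixed set of machines. Since $r_0m'\ge9m/10$, the average of the $\beta_j$ is at most $p:=10\beta/9<1/2$.

The contributions of the groups to $S$ are independent and hypergeometric. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [26, Theorem 4]. Together with the AM–GM inequality, this gives, for $v\ge0$,

$$\mathbb E\,e^{vS}\le\prod_j(1-\beta_j+\beta_je^v)^{\tau+1}\le(1-p+pe^v)^{r_0(\tau+1)}.$$

Taking $e^v=(1-p)/p$ yields

$$\Pr\big[S\ge r_0(\tau+1)/2\big]\le\big(4p(1-p)\big)^{r_0(\tau+1)/2}\le\beta^{r_0(\tau+1)/40}.$$

For the last step, note that $4p(1-p)\beta^{-1/20}$ is increasing in $\beta$ on $(0,1/3]$ and is below $1$ at $\beta=1/3$.

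There are $\binom mt\le\beta^{-2t}$ choices of machines. We also have $N\le N_0+m/r_0$ and $r_0\ge t/(\tau+1)$. Hence the number of choices of blocks is

$$\binom N{\tau+1}\le\Big(\frac{eN_0}{\tau+1}+\frac e\beta\Big)^{\tau+1}\le\Big(\beta^{-3}\frac{N_0}{\tau+1}\Big)^{\tau+1}.$$

By (10), the product of the last three bounds is at most $\beta^{\tau+1}$. Outside this event, no $t$ machines hold at least half of the copies of each of $\tau+1$ blocks. □
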